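\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csym}{C^{\mathrm{sym}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}

\title{A Supporting-Line Proof of the Welfare Lens\\ for a Duopoly with Captive Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two firms sell to captive and contested consumers who share a demand curve with strictly increasing elasticity. \citet{tekdir2026} shows that, as the composition of the market and its public segmentation vary, consumer and producer surplus fill a lens whose upper edge is traced by unsegmented symmetric markets. I give a simpler proof of this theorem. The existing argument decomposes each segment and then makes two comparisons by mean-preserving spreads. I replace all three steps with one linear inequality. Take a symmetric market with both captive and contested consumers, and join its outcome to the outcome in which everyone pays its lowest equilibrium price. Every other segment lies strictly below the resulting line. The same inequality identifies the markets that attain the upper edge.
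\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who knows which customers will not shop around can charge them more than the rest. What this costs consumers depends on how many such customers each seller has and on what sellers learn about them. An outside observer may know neither. \citet{tekdir2026} determines what that observer can still say about a duopoly whose consumers share a demand curve with strictly increasing elasticity. Over all market compositions and public segmentations, the pairs of consumer surplus and industry profit fill a lens. One edge comes from separating captive and contested consumers, and the other from leaving a symmetric market whole. This paper gives a simpler proof of that result.

The difficulty is the upper bound: no segmentation serves consumers better than the symmetric market with the same profit. Tekdir obtains it from three lemmas. The first, due to \citet{csz2026}, expresses the outcome of a segment as an average of those of a symmetric segment and a \emph{nested} one, in which only one firm has captives. The second shows that the distribution of profit across consumers in a nested segment is a mean-preserving spread of that in a symmetric segment. The third shows, by another mean-preserving spread and a limit at the monopoly endpoint, that consumer surplus is strictly concave along symmetric segments.

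The last two lemmas are strict versions of the two steps in the proof of Proposition~4 of \citet{av2019}. Each requires finding the sign pattern of a difference of distribution functions, range by range. The shortest earlier route that I know applies those two steps directly. It avoids the decomposition but keeps both crossing arguments.

\paragraph{Results} I prove the full lens theorem under its original assumption on demand (Theorem~\ref{thm:lens}). The three lemmas give way to one inequality, which says that an explicit line through an interior point of the upper edge lies above the outcome of every segment (Lemma~\ref{lem:line}). A linear inequality survives averaging, so it holds for every segmentation too. Only one segment meets it with equality, which yields Tekdir's uniqueness result at no further cost (Theorem~\ref{thm:edges}). The proof does not decompose segments, compare distribution functions, or use a stochastic-dominance criterion. Concavity of the upper edge comes out as a consequence.

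\paragraph{Mechanism} Measure a price by the profit $x$ it earns per customer. In a segment with both captive and contested consumers, indifference makes each firm's demand proportional to $1/x$. Multiplying the two demands shows that the $x$ a consumer pays has density proportional to $x^{-3}$ above a cutoff, with a possible atom at the monopoly level. Segments therefore differ only in the cutoff and the atom. Now subtract the line from consumer surplus. What remains is a strictly concave function of $x$ that is negative, then positive, then negative. This sign pattern shows that moving the cutoff in either direction, or adding an atom, takes its expectation below zero.

\paragraph{Outline} Section~\ref{sec:model} sets up the model and finds the distribution of what consumers pay. Section~\ref{sec:lens} proves the inequality and the lens theorem, and Section~\ref{sec:edges} reads off the cases of equality. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} closes. Tekdir cites the standard equilibrium of a segment. I derive it in the Appendix so that the paper is self-contained.

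\subsection{Related Literature}

The pricing game is due to \citet{varian1980} and \citet{narasimhan1988}. The idea of treating consumer surplus as a concave function of profit belongs to \citet{av2019}. \citet{bbm2015} describe the surplus pairs that segmentation can generate under monopoly, and \citet{bbm2020} and \citet{csz2026} find optimal public segmentations of a given duopoly market. Both theorems below, and the construction that fills the lens, are from \citet{tekdir2026}, whose account of the proofs in \citet{av2019} and \citet{csz2026} I follow.

My contribution is Lemma~\ref{lem:line} and the resulting proof of the upper bound and its equality case. Its two tools are familiar. Subtracting a secant from a concave function to fix its signs is the device behind the cut criterion of \citet{kn1963}. Certifying an optimum by a function that lies above the objective is standard in information design \citep{kg2011,dm2019}.

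\section{Model}\label{sec:model}

\subsection{Consumers, Firms, and Offers}

Two firms with zero cost set prices simultaneously for the same good. Consumers have total mass one, quasilinear utility, and the same demand $D(p)$. A \emph{segment} is a point of
\[
\Q=\{(q_1,q_2)\in[0,1]^2:\ q_1+q_2\le1\}.
\]
A share $q_i$ of its consumers are \emph{captive} and can buy only from firm $i$. The remaining share $m=1-q_1-q_2$ are \emph{contested}: they go to the cheaper firm and split equally at a tie. The segment is \emph{symmetric} if $q_1=q_2$ and \emph{nondegenerate} if $0<m<1$.

\begin{assumption}\label{ass:elas}
Where it is positive, $D$ is twice differentiable and strictly decreasing. Its elasticity $\eta(p)=-pD'(p)/D(p)$ is strictly increasing, and $\eta(p^*)=1$ for some $p^*$.
\end{assumption}

Profit per customer, $pD(p)$, rises strictly up to $p^*$. A higher price earns less per customer and attracts no more customers, so, as in the earlier papers, I consider prices in $[0,p^*]$. I choose the unit of money so that $p^*D(p^*)=1$, which divides profit and surplus by the same constant and loses no generality. A firm then chooses an \emph{offer} $x=pD(p)\in[0,1]$. Let $p(x)$ be the corresponding price and $v(x)=\int_{p(x)}^\infty D(y)\,dy$ the surplus of a consumer who pays it. The function $v$ is continuous on $[0,1]$, and on $(0,1)$ its derivative
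\[
v'(x)=-\frac{D(p)}{D(p)+pD'(p)}=-\frac{1}{1-\eta(p)},\qquad p=p(x),
\]
is strictly decreasing. Hence $v$ is strictly concave on $[0,1]$.

\subsection{Equilibrium in a Segment}

In a degenerate segment all consumers pay the same offer: the Bertrand offer $0$ if $m=1$, and the monopoly offer $1$ if $m=0$. In the other segments firms randomize. Write $S_j(x)$ for the probability that firm $j$'s offer is at least $x$.

\begin{lemma}[\citealp{narasimhan1988}; \citealp{av2019}]\label{lem:eq}
Let $q$ be nondegenerate and put $\rho=\max_i q_i/(q_i+m)\in(0,1)$. There is exactly one equilibrium. In it, each firm's offer has support $[\rho,1]$, firm $i$ earns $\rho(q_i+m)$, and
\begin{equation}\label{eq:indiff}
x\bigl(q_i+mS_j(x)\bigr)=\rho(q_i+m)\qquad\text{for }\rho\le x\le1,\ j\ne i.
\end{equation}
\end{lemma}

Equation~\eqref{eq:indiff} is firm $i$'s indifference condition. I call $\rho$ the \emph{cutoff} of the segment.

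\subsection{One Shape for Every Segment}

Let $\E_q$ denote expectation over the offer paid by a random consumer in segment $q$. Consumer surplus and industry profit are
\[
C(q)=\E_q[v(x)],\qquad P(q)=\E_q[x].
\]
The next lemma restates the known distribution of this offer as a density; compare equations (4) and (5) of \citet{tekdir2026}.

\begin{lemma}[a cutoff and an atom]\label{lem:shape}
For each nondegenerate segment $q$ there are $k>0$ and $a\ge0$ such that, for every continuous $f$,
\begin{equation}\label{eq:shape}
\E_q[f]=k\int_\rho^1\frac{f(x)}{x^3}\,dx+af(1).
\end{equation}
Moreover, $a=0$ if and only if $q$ is symmetric.
\end{lemma}

\begin{proof}
A random consumer pays at least $x$ with probability $H=q_1S_1+q_2S_2+mS_1S_2$. Multiplying the two equations in \eqref{eq:indiff} gives, on $[\rho,1]$,
\[
q_1q_2+mH(x)=\bigl(q_1+mS_2(x)\bigr)\bigl(q_2+mS_1(x)\bigr)=\frac{\rho^2(q_1+m)(q_2+m)}{x^2}.
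\]
Since $H(\rho)=1$, the offer paid has density $-H'(x)=k/x^3$ on $(\rho,1)$ for some $k>0$, and its remaining mass $a=H(1)$ sits at $1$. If $q_1\ge q_2$, say, then $\rho(q_1+m)=q_1>0$, so $ma=q_1\bigl(\rho(q_2+m)-q_2\bigr)$. This vanishes exactly when $q_2/(q_2+m)=q_1/(q_1+m)$, that is, when $q_1=q_2$.
\end{proof}

\subsection{Segmentations and Benchmarks}

A \emph{segmentation} of a market $\gamma\in\Q$ is a probability distribution $\sigma$ on finitely many segments with $\sum_q\sigma(q)q=\gamma$. Both firms see the segment and play its equilibrium. The \emph{outcome} is $(c,\pi)=\sum_q\sigma(q)\bigl(C(q),P(q)\bigr)$. Let $\U$ be the set of outcomes of all segmentations of all markets.

Three curves join the Bertrand outcome $B=(v(0),0)$ to the monopoly outcome $M=(v(1),1)$. The first is $\Gamma=\{(v(\pi),\pi):0\le\pi\le1\}$, on which all consumers pay one sure offer. The second is the chord
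\[
\ell(\pi)=(1-\pi)v(0)+\pi v(1).
\]
The third comes from symmetric segments. For $0<s<\frac12$, Lemma~\ref{lem:eq} gives $(s,s)$ the cutoff $s/(1-s)$, which is strictly increasing in $s$, and the profit $2s$. Profit is also $2s$ at $s=0$ and $s=\frac12$. So the symmetric segment with profit $\pi\in[0,1]$ gives consumers
\[
\Csym(\pi)=C(\pi/2,\pi/2).
\]

\section{The Welfare Lens}\label{sec:lens}

\subsection{A Line above Every Segment}

The choice of line is suggested by a simple fact about averages. Raising the cutoff $r$ of a symmetric segment removes its lowest offers, so its outcome moves directly away from the point $(v(r),r)$. The line through that point and the outcome is thus the natural candidate for a tangent.

\begin{lemma}[the supporting line]\label{lem:line}
Let Assumption~\ref{ass:elas} hold and fix $0<\pi<1$. Let $r=\pi/(2-\pi)\in(0,\pi)$ be the cutoff of $(\pi/2,\pi/2)$, and let $L$ be the affine function with
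\[
L(r)=v(r),\qquad L(\pi)=\Csym(\pi).
\]
Then $C(q)\le L(P(q))$ for every $q\in\Q$, with equality only at $q=(\pi/2,\pi/2)$.
\end{lemma}

\begin{proof}
Put $\varphi=v-L$ and $\Phi(t)=\int_t^1\varphi(x)x^{-3}\,dx$ for $0<t\le1$. As $L$ is affine, $C(q)-L(P(q))=\E_q[\varphi]$. For a degenerate segment this is $\varphi(0)$ or $\varphi(1)$. For any other, Lemma~\ref{lem:shape} gives
\begin{equation}\label{eq:gap}
C(q)-L(P(q))=k\,\Phi(\rho)+a\,\varphi(1).
\end{equation}
At $q=(\pi/2,\pi/2)$ the left side is zero and $a=0$, so $\Phi(r)=0$. The continuous function $\varphi$ must therefore vanish at some $b\in(r,1)$. It also vanishes at $r$. Being strictly concave, it is positive on $(r,b)$ and negative outside $[r,b]$. In particular, $\varphi(0)<0$ and $\varphi(1)<0$.

Since $\Phi'(t)=-\varphi(t)/t^3$, the function $\Phi$ strictly rises on $(0,r]$, strictly falls on $[r,b]$, and strictly rises on $[b,1]$. As $\Phi(r)=\Phi(1)=0$, it is negative everywhere else. Hence $C(q)\le L(P(q))$ for all $q$. Equality requires a nondegenerate segment with $a=0$ and $\rho=r$, that is, the symmetric segment with cutoff $r$.
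\end{proof}

\subsection{Characterization}

\begin{theorem}[the welfare lens; \citealp{tekdir2026}, Theorem~1]\label{thm:lens}
If Assumption~\ref{ass:elas} holds, then
\[
\U=\bigl\{(c,\pi):\ 0\le\pi\le1,\ \ \ell(\pi)\le c\le\Csym(\pi)\bigr\}.
\]
Moreover, $\ell(\pi)<\Csym(\pi)<v(\pi)$ whenever $0<\pi<1$, so that $\Gamma\cap\U=\{B,M\}$.
\end{theorem}

\begin{proof}
\emph{Bounds.} Let $\sigma$ have outcome $(c,\pi)$. Pooling its segments gives a lottery over offers in $[0,1]$ with $\E[x]=\pi$ and $\E[v(x)]=c$. Since $v\ge\ell$ and $\ell$ is affine, $c\ge\ell(\pi)$. If $\pi$ is $0$ or $1$, every consumer pays $\pi$, so $c=v(\pi)=\Csym(\pi)$. Otherwise, take the line $L$ of Lemma~\ref{lem:line} for this $\pi$. Then
\begin{equation}\label{eq:upper}
c=\sum_q\sigma(q)\,C(q)\le\sum_q\sigma(q)\,L(P(q))=L(\pi)=\Csym(\pi).
\end{equation}

\emph{Attainment.} Given $\pi,\alpha\in[0,1]$, assign the weights $\alpha$, $(1-\alpha)\pi$ and $(1-\alpha)(1-\pi)$ to the segments $(\pi/2,\pi/2)$, $(1,0)$ and $(0,0)$. This is a segmentation of the market $\pi\cdot(1-\alpha/2,\ \alpha/2)\in\Q$. It yields profit $\pi$ and consumer surplus $\alpha\Csym(\pi)+(1-\alpha)\ell(\pi)$, which covers $[\ell(\pi),\Csym(\pi)]$ as $\alpha$ varies.

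\emph{Strict gaps.} For $0<\pi<1$, the offer paid in $q=(\pi/2,\pi/2)$ has mean $\pi$ and a density on $(r,1)$, with no atom. Strict concavity gives $\ell<v$ on $(0,1)$ and makes Jensen's inequality strict, so
\[
\ell(\pi)=\E_q[\ell]<\E_q[v]=\Csym(\pi)<v(\pi).
\]
At $\pi=0$ and $\pi=1$ the three functions agree. Thus $B$ and $M$ are the only points of $\Gamma$ in $\U$.
\end{proof}

\paragraph{Recovering the earlier comparisons} The comparisons on which the earlier proof rests now follow. Applied to symmetric segments, Lemma~\ref{lem:line} says that each interior point of the graph of $\Csym$ has a line through it that lies strictly above the rest of the graph. Hence $\Csym$ is strictly concave on $[0,1]$. Next, the proof of \eqref{eq:upper} uses only that $v$ is continuous and strictly concave, and the lotteries over offers do not depend on $v$. Replace $v(x)$ by $u(x)-\varepsilon x^2$, for any continuous concave $u$, and let $\varepsilon\downarrow0$. This shows that the lottery of every segmentation is a mean-preserving spread, in the sense of \citet{rs1970}, of the symmetric lottery with the same mean.

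\section{Which Markets Attain the Edges}\label{sec:edges}

It remains to ask when the two bounds bind. Let $\bar\gamma=\gamma_1+\gamma_2$.

\begin{theorem}[the edges; \citealp{tekdir2026}, Theorem~2]\label{thm:edges}
Let Assumption~\ref{ass:elas} hold, and let a segmentation $\sigma$ have outcome $(c,\pi)$.
\begin{enumerate}[label=(\roman*)]
\item If $0<\pi<1$, then $c=\Csym(\pi)$ if and only if $\sigma$ is concentrated on $(\pi/2,\pi/2)$. A market with $0<\bar\gamma<1$ therefore attains the upper edge exactly when it is symmetric and left unsegmented.
\item We have $c=\ell(\pi)$ if and only if $\sigma$ uses only degenerate segments. Each market $\gamma$ therefore attains the lower edge at the single point $(\ell(\bar\gamma),\bar\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
I begin with (ii). Since $v>\ell$ on $(0,1)$, equality holds exactly when the pooled lottery is concentrated on $\{0,1\}$. By Lemma~\ref{lem:shape}, this means that every segment used is degenerate. The segments with $m=0$ then have total weight $\bar\gamma$, so $\pi=\bar\gamma$. Every market has such a segmentation, with weights $\gamma_1$, $\gamma_2$ and $1-\bar\gamma$ on $(1,0)$, $(0,1)$ and $(0,0)$.

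For (i), equality in \eqref{eq:upper} means that $C(q)=L(P(q))$ for every segment used, and Lemma~\ref{lem:line} leaves only $(\pi/2,\pi/2)$. The endpoints $B$ and $M$ also lie on the lower edge, so by (ii) a market with $0<\bar\gamma<1$ attains neither.
\end{proof}

\section{The Line for $D(p)=2-p$}\label{sec:example}

This section is an illustration and is not used in the proofs. For $D(p)=2-p$, monopoly profit is $1$ and $v(x)=1-x/2+\sqrt{1-x}$. Take $\pi=\frac12$. The symmetric segment $(\frac14,\frac14)$ has cutoff $r=\frac13$ and density $1/(4x^3)$. Then $v(r)\approx1.650$ and $\Csym(\frac12)\approx1.444$, which give
\[
L(x)\approx2.062-1.236\,x.
\]
The second zero of $v-L$ is $b\approx0.706$. Table~\ref{tab:line} compares this one line with six segments. By \eqref{eq:gap}, the segment $(\frac13,\frac13)$ falls short of it because its cutoff is $\frac12$ rather than $r$. The next two segments also have cutoff $\frac12$, and they fall further short because of their atoms at the monopoly offer.

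\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Segment $q$ & $P(q)$ & $C(q)$ & $L(P(q))$\\
\midrule
$(0,0)$ & $0.000$ & $2.000$ & $2.062$\\
$(1/4,1/4)$ & $0.500$ & $1.444$ & $1.444$\\
$(1/3,1/3)$ & $0.667$ & $1.227$ & $1.238$\\
$(0.4,0.2)$ & $0.700$ & $1.154$ & $1.197$\\
$(0.5,0)$ & $0.750$ & $1.045$ & $1.135$\\
$(1,0)$ & $1.000$ & $0.500$ & $0.826$\\
\bottomrule
\end{tabular}
\caption{The supporting line at $\pi=\frac12$. The values of $P$ and $C$ are from \citet[Section~5]{tekdir2026}.}
\label{tab:line}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The upper edge of the lens rests on two facts. In every nondegenerate segment, the offer consumers pay has the same density up to scale, a cutoff, and an atom at the top. And a strictly concave function meets a line at most twice. Together they put a supporting line through each interior point of the symmetric curve, which bounds all segmentations at once. The first fact comes from having two firms and public information, and the second applies because elasticity is increasing. The argument makes no claim outside that setting.

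\section*{Appendix: Proof of Lemma~\ref{lem:eq}}

This is the usual undercutting argument of \citet{varian1980} and \citet{narasimhan1988}. Name the firms so that $q_1\ge q_2$. Then $q_1>0$ and $\rho=q_1/(q_1+m)$. Consider any equilibrium, with profits $\Pi_i$ and supports $K_i$.

\emph{Step 1: payoffs.} Firm~1 can secure $q_1$, and an offer $x$ earns at most $x$, so firm~1 never offers less than $q_1$. Firm~2 can then earn a positive amount by offering $q_1/2$. Thus $\Pi_i>0$ and $K_i\subseteq[\Pi_i,1]$ for both firms. For $0<x\le1$ let
\[
R_i(x)=x\bigl(q_i+mS_j(x)\bigr),
\]
which is what firm $i$ would earn at $x$ if it won all ties. Offers just below $x$ earn arbitrarily close to $R_i(x)$, so $R_i\le\Pi_i$. Also, $R_i$ is upper semicontinuous and at least the true payoff, which equals $\Pi_i$ with probability one under firm $i$'s strategy. Hence $R_i=\Pi_i$ on $K_i$. The firms have no common atom, since at such a point $x$ the true payoff would be strictly below $R_i(x)\le\Pi_i$.

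\emph{Step 2: supports.} Suppose $x<1$ lies in $K_i$ but not in $K_j$. Then $S_j$ is constant near $x$, so $R_i$ exceeds $R_i(x)=\Pi_i$ just above $x$, which is impossible. The supports therefore agree below $1$. They contain a point below $1$, as otherwise both firms would have an atom at $1$. Let $x_0<1$ be their common minimum.

Suppose some $z\in(x_0,1)$ lies outside the supports, and let $y$ be their largest point below $z$. Some firm $j$ has no atom at $y$, so $S_j(z)=S_j(y)$. Its rival then has $R_i(z)=(z/y)R_i(y)>\Pi_i$, again impossible. Hence $K_1=K_2=[x_0,1]$, and $R_i=\Pi_i$ on this interval.

\emph{Step 3: the cutoff.} Evaluating $R_i$ at the two endpoints gives
\[
x_0(q_i+m)=\Pi_i=q_i+mS_j(1)\ge q_i.
\]
Equality holds for at least one firm, because there is no common atom at $1$. So $x_0=\max_iq_i/(q_i+m)=\rho$. This proves the formula for profits and \eqref{eq:indiff}, which determines both strategies.

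\emph{Step 4: existence.} Conversely, \eqref{eq:indiff} defines continuous, strictly decreasing functions on $[\rho,1]$ with $S_1(\rho)=S_2(\rho)=1$ and $S_1(1)\ge S_2(1)=0$. They describe distributions on $[\rho,1]$ whose only possible atom is firm~1's at $1$. Against its rival's distribution, firm $i$ earns $\rho(q_i+m)$ at every offer in $[\rho,1)$ and less at every lower offer. At the offer $1$, firm~1 earns exactly $\rho(q_1+m)$ and firm~2 at most $\rho(q_2+m)$. Each strategy is therefore a best response to the other. \qed

\end{document}
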